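\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\void}{\trianglelefteq}
\newcommand{\SOL}{\mathit{SOL}}
\newcommand{\NEXT}{\mathit{NEXT\_SOL}}
\newcommand{\OTHER}{\mathit{MIN\_SOL}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\coNP}{\mathrm{coNP}}
\newcommand{\DP}{\mathrm{DP}}
\newcommand{\Stwo}{\Sigma^p_2}
\newcommand{\Ptwo}{\Pi^p_2}
\newcommand{\Dlog}{\Delta^p_3[\log n]}
\newcommand{\nuc}[1]{{\parallel\!\leadsto}#1}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\begin{document}

\title{On the Complexity of Second-Best Abductive Explanations:
A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Given a propositional abduction problem and a list of explanations guaranteed
to be optimal, one may ask whether a set of hypotheses is best among the
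remaining explanations, or whether a hypothesis occurs in such a set.
Liberatore and Schaerf determined the complexity of both questions for the
void, containment and cardinality orderings. We give a short proof of their
classification. All lower bounds come from a single formula that joins
abduction problems, and no earlier hardness result about abduction is assumed.
\end{abstract}

\section{Introduction}

Deduction goes from causes to effects: if the roof leaks, the ceiling gets
damp. Abduction starts from the damp ceiling and looks for a cause. There may
be several, and the most plausible is not always the true one. When the roof
turns out to be sound, the next explanation is needed, perhaps a broken pipe.

The complexity of abduction was first studied by Selman and
Levesque~\cite{SL} and by Bylander et al.~\cite{BATJ}. Eiter and
Gottlob~\cite{EG} placed its main decision problems in the polynomial
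hierarchy, Creignou and Zanuttini~\cite{CZ} and Nordh and Zanuttini~\cite{NZ}
classified restricted theories, Pfandler, Pichler and Woltran~\cite{PPW}
examined notions of minimality, and Liberatore and Schaerf~\cite{LS07}
considered preprocessing. More recently, Schmidt et al.~\cite{SMLF25,SMLF26}
studied diverse and representative explanations.

Liberatore and Schaerf~\cite{LS} asked what happens when some minimal
solutions are already known. They distinguished two ways to continue:

\begin{itemize}
\item a \emph{second-best} solution is minimal among the solutions not yet
known;
\item an \emph{other-best} solution is minimal among all solutions, and is not
yet known.
\end{itemize}

Their main result is the following classification. Each problem is complete
for the class shown; the known solutions are listed in the input and are
guaranteed to be minimal.

\begin{center}
\begin{tabular}{lccc}
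\hline
 & void & containment & cardinality \\
\hline
checking a minimal solution        & $\DP$   & $\DP$   & $\Ptwo$ \\
checking a second-best solution    & $\DP$   & $\DP$   & $\Ptwo$ \\
relevance to second-best solutions & $\Stwo$ & $\Stwo$ & $\Dlog$ \\
checking an other-best solution    & $\DP$   & $\DP$   & $\DP$   \\
\hline
\end{tabular}
\end{center}

The original proof, the only one we know of, uses three transformations of
abduction problems: one adds a solution, one turns relevance into a comparison
of sizes, and one makes sizes equal (Lemma~1, Theorem~7 and Lemma~3
of~\cite{LS}; numbers refer to the arXiv version). Each is verified by its own
series of rewritings of formulae. The hardness of relevance is then imported,
for each ordering, from Eiter and Gottlob.

In this article the three transformations are replaced by one, and the imported
theorems are not needed. The transformation joins several problems and marks
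the solutions of each with a set of new hypotheses, called its tag. The main
observation is that any pairwise incomparable sets can serve as tags. A tag can
therefore be the known solution, can act as a weight through its size, and can
contain the hypothesis whose relevance is asked. Every lower bound in the table
follows from a choice of tags.

The same tool shows that the checking problems are $\nuc{\DP}$-complete when
all the input but the candidate solution may be preprocessed. This recovers
Theorems~11 and~13 of~\cite{LS} and corrects Theorem~12, as explained in
Section~\ref{additional}.

Several ingredients are borrowed. Joining two problems by means of single
marking variables is the idea of Lemma~1 of~\cite{LS} and of Lemma~1 of
Liberatore~\cite{Raising}, the closest predecessors of our construction.
Comparing solutions with a large block of new hypotheses comes from Theorem~7
of~\cite{LS}. The lexicographic treatment of oracle answers is due to
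Krentel~\cite{Krentel}; see also Creignou, Pichler and Woltran~\cite{CPW}. The
upper bounds follow~\cite{EG,LS}; they were already short, and are included for
completeness.

\section{Definitions}

The definitions are those of~\cite{LS}. Inside a formula, a set of variables
stands for the conjunction of its elements.

\begin{definition}
An \emph{abduction problem} $P=\langle H,M,T\rangle$ consists of two disjoint
sets of variables, the hypotheses $H$ and the manifestations $M$, and a
propositional formula $T$, the theory. Its set of \emph{solutions} is
\[
\SOL(P)=\{A\subseteq H \mid A\wedge T \text{ is satisfiable and }
A\wedge T\models M\}.
\]
\end{definition}

Three orderings $\preceq$ are considered. A set $B$ is strictly better than $A$
under containment ($\subseteq$) if $B\subsetneq A$, under cardinality ($\leq$)
if $|B|<|A|$, and under the void ordering ($\void$) never. The members of a
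family $R$ for which $R$ has no strictly better member form $\min(R,\preceq)$.
The \emph{minimal solutions} are $\SOL_\preceq(P)=\min(\SOL(P),\preceq)$.

\subsection{Second-Best and Other-Best Solutions}

\begin{definition}
Let $K\subseteq\SOL_\preceq(P)$ be a nonempty set of known solutions. The
\emph{second-best} and the \emph{other-best} solutions are, respectively,
\begin{align*}
\NEXT_\preceq(P,K) &= \min(\SOL(P)\setminus K,\preceq),\\
\OTHER_\preceq(P,K) &= \SOL_\preceq(P)\setminus K.
\end{align*}
\end{definition}

\subsection{Computational Problems}

For each kind of solution, \emph{checking} asks whether a given $A\subseteq H$
is a solution of that kind, and \emph{relevance} asks whether a given $h\in H$
belongs to one. The set $K$ is given as a list. As in~\cite{LS}, algorithms may
rely on $K\subseteq\SOL_\preceq(P)$, and reductions must ensure it.

\subsection{Complexity and Compilability}

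The class $\DP$ consists of the intersections of a language in $\NP$ with one
in $\coNP$. Deciding whether $F$ is satisfiable and $G$ is not, for two formulae
on disjoint variables, is $\DP$-complete~\cite{PY}. The class $\Stwo$ is $\NP$
with an $\NP$ oracle, and $\Ptwo$ contains the complements of its languages.
Deciding the truth of a quantified Boolean sentence $\exists X\forall Y.F$ is
$\Stwo$-complete~\cite{Wrathall}. The class $\Dlog$ is polynomial time with
logarithmically many queries to a $\Stwo$ oracle. Reductions are many-one and
polynomial-time.

Compilability~\cite{CDLS} is only needed in Section~\ref{additional}. It
concerns languages $L$ of pairs $(x,y)$ of binary strings, where $x$ may be
preprocessed. A function $f(x,n)$ is \emph{poly-size} if the length of its value
is polynomial in $|x|+n$, however hard it is to compute. The language $L$ is in
$\nuc{\mathrm{C}}$ if, for some poly-size $f$ and some $L'\in\mathrm{C}$,
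\[
(x,y)\in L \iff (f(x,|y|),y)\in L'.
\]
Hardness for these classes refers to the following reductions: $L$ reduces to
$L''$ if, for some poly-size $f_1,f_2$ and some polynomial-time $g$,
\[
(x,y)\in L \iff \bigl(f_1(x,|y|),\,g(f_2(x,|y|),y)\bigr)\in L''.
\]

\section{Second-Best Solutions}

All hardness proofs rest on the following lemma.

\begin{lemma}\label{sum}
Let $P_i=\langle H_i,\{m\},T_i\rangle$, for $0\leq i\leq k$, be abduction
problems, no two of which share a variable other than $m$. Let $S_0,\ldots,S_k$
be sets of variables that occur in none of these problems, with
$S_j\not\subseteq S_i$ whenever $j\neq i$. One can build in polynomial time a
problem $P$ such that
\[
\SOL(P)=\{S_i\cup B \mid 0\leq i\leq k,\ B\in\SOL(P_i)\}.
\]
\end{lemma}

\begin{proof}
Let $H=\bigcup_i(S_i\cup H_i)$, and let $N_i$ be the conjunction of the
literals $\neg v$ for $v\in H\setminus(S_i\cup H_i)$. Take
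$P=\langle H,\{m\},T\rangle$ with
\[
T=\bigwedge_{i=0}^{k}\bigl(S_i\rightarrow(T_i\wedge N_i)\bigr).
\]
If $A\subseteq H$ includes no $S_i$, the assignment that makes exactly $A$ true
satisfies $A\wedge T$ and falsifies $m$. Hence $A$ is not a solution.

Suppose that $A\supseteq S_i$. Every other $S_j$ has a variable outside
$S_i\cup H_i$, so $N_i$ falsifies the premises of all other implications.
Therefore $A\wedge T\equiv A\wedge T_i\wedge N_i$. This is unsatisfiable unless
$A=S_i\cup B$ with $B\subseteq H_i$, in which case it is
$(B\wedge T_i)\wedge(S_i\wedge N_i)$. The second part is satisfiable and
contains no variable of $P_i$. Hence $A$ solves $P$ exactly when $B$ solves
$P_i$.
\end{proof}

The problem $P$ is written $S_0\cdot P_0+\cdots+S_k\cdot P_k$, and the sets
$S_i$ are its \emph{tags}. In such sums, tags are made of new variables, and
the variables of the summands other than $m$ are renamed apart.

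Three kinds of summands suffice for the classification. The second is Lemma~2
of~\cite{LS}; the third is the usual encoding of a quantified formula, which
goes back to~\cite{EG}. The variable $m$ and the variables in
$\bar X=\{\bar x\mid x\in X\}$ are new.

\begin{lemma}\label{parts}
\leavevmode
\begin{enumerate}
\item The only solution of $E=\langle\emptyset,\{m\},m\rangle$ is $\emptyset$.

\item Let $F$ and $G$ have no common variable. Then $\emptyset$ solves
$D(F,G)=\langle\emptyset,\{m\},F\wedge(G\vee m)\rangle$ if and only if $F$ is
satisfiable and $G$ is not.

\item A sentence $\varphi=\exists X\forall Y.F$ is true if and only if
\[
Q(\varphi)=\Bigl\langle X\cup\bar X,\ \{m\},\
(F\rightarrow m)\wedge\bigwedge_{x\in X}(\bar x\leftrightarrow\neg x)
\Bigr\rangle
\]
has a solution. Every solution has at most $|X|$ elements.
\end{enumerate}
\end{lemma}

\begin{proof}
The first claim is immediate. The theory of $D(F,G)$ has a model exactly when
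$F$ is satisfiable, and a model falsifying $m$ exactly when both $F$ and $G$
are. In $Q(\varphi)$, read $\bar x$ as $\neg x$. The sets of hypotheses
consistent with the theory are then the partial assignments to $X$. Such a set
is a solution exactly when all its extensions to $X\cup Y$ satisfy $F$. Thus a
witness for $\varphi$ is a solution, and any completion of a solution on $X$ is
a witness.
\end{proof}

From now on, $R$ denotes the set $\SOL(P)\setminus K$ of the remaining
solutions. Testing $A\in R$ is in $\DP$: it requires that $A\notin K$, that
$A\wedge T$ is satisfiable, and that $A\wedge T\wedge\neg M$ is not. The
membership proofs of this section also apply to $K=\emptyset$, where
$\min(R,\preceq)=\SOL_\preceq(P)$.

The void and the containment orderings can be treated together.

\begin{theorem}\label{check}
If $\preceq$ is $\void$ or $\subseteq$, deciding $A\in\NEXT_\preceq(P,K)$ is
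$\DP$-complete, and so is deciding $A\in\SOL_\preceq(P)$.
\end{theorem}

\begin{proof}
For $\void$, the question is just whether $A\in R$. For $\subseteq$, suppose
that $A,B\in R$ and $B\subsetneq A$, and pick $a\in A\setminus B$. The set
$A\setminus\{a\}$ is a solution, since it inherits consistency from $A$ and
entailment from $B$. It is not in $K$, since it either equals $B$ or is not
minimal. Consequently, $A\in R$ is minimal in $R$ if and only if no
$A\setminus\{a\}$ with $a\in A$ is in $R$. These sets are all consistent with
$T$, so the condition says that, for every $a\in A$, either
$A\setminus\{a\}\in K$ or $(A\setminus\{a\})\wedge T\wedge\neg M$ is
satisfiable. This is an $\NP$ condition, and the whole test is in $\DP$.

For hardness, take
\begin{equation}\label{dp}
P=\{s\}\cdot E+\{r\}\cdot D(F,G),\qquad K=\{\{s\}\},\qquad A=\{r\}.
\end{equation}
One solution is $\{s\}$. The only other possible one is $\{r\}$, which is a
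solution exactly when $F$ is satisfiable and $G$ is not. All solutions have the
same size, so all are minimal in each of the three orderings.
\end{proof}

Changing the second summand gives the complexity of relevance.

\begin{theorem}\label{relevance}
If $\preceq$ is $\void$ or $\subseteq$, deciding whether $h$ belongs to some
member of $\NEXT_\preceq(P,K)$ is $\Stwo$-complete.
\end{theorem}

\begin{proof}
For membership, guess a set containing $h$ and run the test of
Theorem~\ref{check} with two queries to an $\NP$ oracle.

For hardness, given $\varphi=\exists X\forall Y.F$, take
\[
P=\{s\}\cdot E+\{h\}\cdot Q(\varphi),\qquad K=\{\{s\}\}.
\]
The solution $\{s\}$ is minimal because $\emptyset$ is not a solution. All
members of $R$ contain $h$. Hence $h$ is relevant exactly when $R$ is nonempty,
that is, when $\varphi$ is true.
\end{proof}

With the cardinality ordering, the size of a tag acts as a weight.

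\begin{theorem}\label{card-check}
Deciding $A\in\NEXT_\leq(P,K)$ is $\Ptwo$-complete, and so is deciding
$A\in\SOL_\leq(P)$.
\end{theorem}

\begin{proof}
The answer is negative exactly when $A\notin R$ or some $B\in R$ has $|B|<|A|$.
Guessing $B$ shows that this condition is in $\Stwo$.

For hardness, given $\varphi=\exists X\forall Y.F$, let $S$ be a set of $|X|+2$
new variables other than $s$ and $r$, and take
\[
P=\{s\}\cdot E+\{r\}\cdot Q(\varphi)+S\cdot E,\qquad K=\{\{s\}\},\qquad A=S.
\]
Again $\{s\}$ is minimal. The set $S$ is in $R$. Other members of $R$ exist
exactly when $\varphi$ is true, and they have at most $|X|+1$ elements. Hence
$S$ is second-best if and only if $\varphi$ is false. For $\SOL_\leq$, omit the
first summand.
\end{proof}

For relevance, tags of increasing size select the first true sentence of a
list. This is enough to simulate the oracle machine directly.

\begin{theorem}\label{card-relevance}
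Deciding whether $h$ belongs to some member of $\NEXT_\leq(P,K)$ is
$\Dlog$-complete.
\end{theorem}

\begin{proof}
Whether $R$ has a member of size at most $j$ is a $\Stwo$ question. Binary
search over $0\leq j\leq|H|$ finds the least such $j$, or shows that $R$ is
empty. One more query tells whether a member of that size contains $h$.

For hardness, fix a $\Dlog$ machine and an input $w$. We may assume that the
queries are $\exists\forall$ sentences. By adding counters and dummy queries,
we may also assume that the machine halts in polynomial time after exactly
$q=O(\log|w|)$ queries, whatever answers it receives. Number the sequences of
answers from $1$ to $k=2^q$ in lexicographic order, with yes before no, and
simulate these polynomially many runs. Let $\varphi_i$ be the conjunction of
the queries answered yes in run $i$. After renaming their variables apart, it
can be written as a single $\exists\forall$ sentence.

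Let $c$ be the run with the correct answers. Then $\varphi_c$ is true. If
$i<c$, the runs $i$ and $c$ coincide up to a query that is answered yes in $i$
and no in $c$, so $\varphi_i$ is false. Thus $\varphi_c$ is the first true
sentence of the list.

Let $n$ be the largest number of existential variables in a $\varphi_i$. Put
$S_0=\{s,h\}$. For $1\leq i\leq k$, let $S_i$ have $i(n+2)$ elements, among
them $h$ if and only if run $i$ accepts; its other elements occur in no other
tag. Every tag has a variable of its own, so Lemma~\ref{sum} applies. Take
\[
P=S_0\cdot E+S_1\cdot Q(\varphi_1)+\cdots+S_k\cdot Q(\varphi_k),
\qquad K=\{S_0\}.
\]
The solution $S_0$ is minimal because no tag is smaller. For $i\geq1$,
solutions with tag $S_i$ exist exactly when $\varphi_i$ is true, and their
sizes lie between $i(n+2)$ and $i(n+2)+n$. These intervals are disjoint and
increasing, so the smallest members of $R$ all have tag $S_c$. They contain $h$
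if and only if the machine accepts $w$.
\end{proof}

\section{Other Minimal Solutions}

Other-best solutions require no further construction.

\begin{theorem}\label{other}
For each of the three orderings, deciding $A\in\OTHER_\preceq(P,K)$ is
$\DP$-complete.
\end{theorem}

\begin{proof}
For $\void$ and $\subseteq$, test $A\notin K$ and $A\in\SOL_\preceq(P)$ as in
Theorem~\ref{check}. For $\leq$, the members of the nonempty set $K$ are
guaranteed to have the minimum size, so it suffices to test that $A$ has this
size and is in $R$. Hardness is shown by instance~\eqref{dp}, whose solutions
are all minimal.
\end{proof}

\section{Using Additional Information}\label{additional}

The search for the known solutions may leave data that help to check later
candidates. This is modelled by allowing $P$ and $K$ to be preprocessed, while
$A$ is given afterwards. For hardness, instance~\eqref{dp} is modified so that
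the candidate carries the input. As in Lemma~3 of~\cite{LS}, pairs of
hypotheses keep all candidates of the same size.

\begin{theorem}\label{compile}
If $P$ and $K$ may be preprocessed, checking a minimal, a second-best or an
other-best solution is $\nuc{\DP}$-complete for each of the three orderings.
\end{theorem}

\begin{proof}
Only the two problems of Theorem~\ref{card-check} have not been placed in
$\DP$. For them, preprocessing stores the least size of a member of $R$, or any
number if $R$ is empty. It remains to test that $A$ has this size and is in
$R$.

For hardness, let $L\in\nuc{\DP}$, with $f$ and $L'\in\DP$ as in the
definition. Fix $x$ and a length $n$. Write $L'$ as the difference of two $\NP$
languages, and apply the Cook--Levin construction~\cite{AB} to both, with
$f(x,n)$ fixed and the bits of $y$ left as variables $Z=\{z_1,\ldots,z_n\}$.
This gives formulae $F(Z,U)$ and $G(Z,V)$ of size polynomial in $|x|+n$, with
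$Z$, $U$, $V$ disjoint, such that for all $y\in\{0,1\}^n$
\[
(x,y)\in L \iff F(y,U)\text{ is satisfiable and }G(y,V)\text{ is not}.
\]
Let $C$ be the problem with hypotheses $Z\cup\bar Z$, manifestation $m$ and
theory
\[
\Bigl(\bigwedge_{z\in Z}(z\vee\bar z)\Bigr)\rightarrow
\Bigl(F\wedge(G\vee m)\wedge
\bigwedge_{z\in Z}(\bar z\leftrightarrow\neg z)\Bigr).
\]
If a set $B$ of hypotheses is disjoint from some pair $\{z,\bar z\}$, making
exactly $B$ true satisfies the theory and falsifies $m$. If $B$ meets every
pair and includes a whole pair, it is inconsistent with the theory. The
remaining sets are
$B_y=\{z_j\mid y_j=1\}\cup\{\bar z_j\mid y_j=0\}$. Given $B_y$, the theory fixes
$Z\cup\bar Z$ and reduces to $F(y,U)\wedge(G(y,V)\vee m)$. By
Lemma~\ref{parts}, $B_y$ solves $C$ exactly when $(x,y)\in L$.

Let $S$ be a set of $n+1$ new variables other than $r$, and take
\[
P=S\cdot E+\{r\}\cdot C,\qquad K=\{S\},\qquad A=\{r\}\cup B_y.
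\]
All solutions of $P$ have size $n+1$ and are therefore minimal. Each of the
checks thus accepts $A$ exactly when $(x,y)\in L$. The pair $(P,K)$ is a
poly-size function of $x$ and $n$, and $A$ is computed from $y$ in polynomial
time, as required of a reduction.
\end{proof}

For containment, Theorem~12 of~\cite{LS} states $\nuc{\Ptwo}$-completeness
instead. Its proof takes the problem without preprocessing to be $\Ptwo$-hard,
whereas Theorem~4 of the same article places that problem in $\DP$. The
statement as printed would collapse $\nuc{\Ptwo}$ to $\nuc{\DP}$. It is not
proved here, and Theorem~\ref{compile} replaces it.

\section{Conclusions}

The classification of Liberatore and Schaerf follows from one way of joining
abduction problems, applied to the standard encodings of satisfiability and of
quantified formulae. The hard instances have a single manifestation and at most
one known solution. Their theories can also be taken in 3CNF: Tseitin's
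transformation~\cite{Tseitin} only adds auxiliary variables and preserves the
models on the original ones, so it does not change the solutions.

The question raised in~\cite{LS} about $k$-th best solutions, when the better
ones are not given, is not addressed here. Since tags can impose any
polynomially bounded weights on the summands, Lemma~\ref{sum} may be useful for
it as well.

\end{document}
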